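# The Information Cost of Maximizing the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghifam, Dziugaite, Moran and Roy showed that the hard-margin support vector machine (SVM) in $\mathbb R^d$ has conditional mutual information (CMI) $O(d)$ on separable data. We ask how far this improves when the $n$ training examples come from a distribution on the unit ball that is separable with margin $\gamma$.

For CMI we prove a tight lower bound. Let $\gamma\le 1/3$ and $\varepsilon\le 1/2$. The least worst-case CMI of a learner whose halfspace has margin $(1-\varepsilon)\gamma$ on its sample is $\Theta(\min\{d,n,1/(\varepsilon\gamma^2)\})$, provided this minimum is at least $32$. In particular, the margin does not improve the CMI bound of the SVM at all.

Evaluated CMI behaves differently. For the exact SVM it is $O(\gamma^{-2}\sqrt{\log(e/\gamma)})$, whatever $d$ and $n$ are. This is optimal up to the square root of the logarithm when $d,n\ge\gamma^{-2}$.

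Finally, we construct one separable distribution with unbounded support in $\ell_2$ on which the SVM has expected risk $\Theta(1/n)$ and evaluated CMI $\Theta(\log n)$. This answers negatively the question of Haghifam et al. whether evaluated CMI always gives the rate of a consistent learner.

## 1 Introduction

This paper concerns information-theoretic generalization bounds for large-margin classifiers. The CMI framework of Steinke and Zakynthinou [2] hides the $n$ training examples among $2n$ candidates and measures what the output reveals about which ones were used. Its *evaluated* variant (eCMI) measures only what the losses on the candidates reveal. For a learner that fits its sample, either quantity divided by $n$ bounds the expected risk up to a constant.

Haghifam et al. [1] asked for which algorithms these bounds are sharp. Their leading example is the SVM, which they analyze as a stable compression scheme [3].

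**Theorem 1.1** (Thm. 3.1, [1]). *On any distribution realizable by halfspaces in $\mathbb R^d$, the SVM trained on $n>d/2$ examples has CMI at most $2(d+1)\log 2$.*

This gives the optimal rate $d/n$, but it is vacuous when $d\ge n$, as happens for many kernels. In that regime the SVM generalizes because of its margin. Suppose the data lie in the unit ball and have margin $\gamma$, and write $B=\gamma^{-2}$. A leave-one-out argument bounds the expected risk by $O(B/n)$ [4]. Hanneke and Kontorovich [5] recently proved the sharp high-probability version for the homogeneous SVM.

Less is known about information. The best margin bound we know for the SVM comes from inserting the leave-one-out bound into [1, Cor. 5.3]. It gives eCMI $O(B\log(2+n/B))$, which diverges with $n$. So there are two ways to try to improve on [1]: replace $d$ by a function of $B$ in Theorem 1.1, or remove the dependence on $n$ from the eCMI bound. The second is tied to the closing question of [1]. Does $\mathrm{eCMI}/n$ vanish at the same rate as the risk, for every consistent learner and every distribution?

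Later work avoids the logarithm by changing the information measure or the learner. Haghifam et al. [7] introduce a leave-one-out version of CMI. Hanneke and Wang [6] show that a randomized majority of five runs of a base learner with risk $R(\cdot)$ has eCMI $O(nR(n/5))$. With the SVM as base learner this is $O(B)$, but the vote need be neither a halfspace nor consistent. We keep the original definitions and study the SVM itself.

### 1.1 Contributions

1. We determine the CMI needed to approach the margin (Theorem 3.1). For $\gamma\le1/3$ and $\varepsilon\le1/2$, reaching margin $(1-\varepsilon)\gamma$ costs $\Theta(\min\{d,n,B/\varepsilon\})$ in the worst case, once this minimum is at least $32$. The lower bound covers randomized learners that know $\gamma$. At $\varepsilon=0$ it shows that Theorem 1.1 cannot be improved by assuming a constant margin.

2. We show that the SVM has eCMI $O(B\sqrt{\log(eB)})$ for all $d$ and $n$ (Theorem 4.1). Thus, in infinite dimension and at constant margin, its worst-case CMI is linear in $n$ while its eCMI is bounded. The proof turns stability of the weight vector into a bound on the eCMI of the unperturbed classifier. The corresponding lower bound is $\Omega(\min\{d,n,B\})$, and we do not close the remaining gap.

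3. We answer the closing question of [1] negatively, using the SVM (Theorem 5.1). On a fixed separable distribution with unbounded support, the logarithm that separates risk from eCMI in [1, Thm. 5.1] is attained at every large $n$.

## 2 Preliminaries

Inputs lie in a separable real Hilbert space $E$ of dimension $d\le\infty$, and labels lie in $\{\pm1\}$. Logarithms are natural. The halfspace $h_{w,b}$ predicts $+1$ if $\langle w,x\rangle+b\ge0$ and $-1$ otherwise. The *score* of $(w,b)$ on an example $(x,y)$ is $y(\langle w,x\rangle+b)$. The *margin* of $h_{w,b}$ on the example is the score divided by $\|w\|$. A constant classifier has margin $+\infty$ where it is right and $-\infty$ where it is wrong.

Let $\mathcal P_\gamma$ be the set of distributions with $\|x\|\le1$ on which some halfspace has margin at least $\gamma$ almost surely. Throughout, $B=\gamma^{-2}$.

For a learner $\mathcal A_n$ and a sample $S\sim\mathcal D^n$, write $R_{\mathcal D}(\mathcal A_n)$ for the expected risk and $\hat R_{\mathcal D}(\mathcal A_n)$ for the expected empirical risk. The loss is zero-one unless stated otherwise. A learner is *consistent* if its empirical risk is zero almost surely.

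### 2.1 CMI and evaluated CMI

The *supersample* $Z$ is a $2\times n$ array of independent draws from $\mathcal D$. An independent uniform $U\in\{0,1\}^n$ selects the training sample $S=Z_U$, one entry from each column. The other entries form the *ghost sample*. With $L$ the array of losses of $\mathcal A_n(S)$ on $Z$, set
$$\mathrm{CMI}_{\mathcal D}(\mathcal A_n)=I(\mathcal A_n(S);U\mid Z),\qquad \mathrm{eCMI}_{\mathcal D}(\mathcal A_n)=I(L;U\mid Z).$$
Then $\mathrm{eCMI}\le\mathrm{CMI}\le n\log2$.

We use two published bounds. For every loss with values in $[0,1]$, it is shown in [2] that
$$R_{\mathcal D}(\mathcal A_n)\le 2\hat R_{\mathcal D}(\mathcal A_n)+3\,\mathrm{CMI}_{\mathcal D}(\mathcal A_n)/n. \tag{1}$$
For a consistent learner with zero-one risk $R=R_{\mathcal D}(\mathcal A_n)$ and $n\ge2$, [1, Thm. 5.1] gives
$$\tfrac23R\le \mathrm{eCMI}_{\mathcal D}(\mathcal A_n)/n\le \mathrm H_b(R)+R\log2, \tag{2}$$
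where $\mathrm H_b$ is the binary entropy.

The next lemma combines the leave-one-out entropy argument of [1] with the total variation stability of [2]. Write $u^i$ for $u$ with coordinate $i$ flipped.

**Lemma 2.1.** *Let $U$ be uniform on $\{0,1\}^n$, and let $G$ have law $P_u$ on a finite set given $U=u$. Let $Q_{u,i}$ be distributions that do not depend on $u_i$. Then*
$$I(G;U)\le 2\log2\cdot\mathbb E\sum_{i=1}^n \mathrm{TV}(P_U,Q_{U,i}).$$

*Proof.* The coordinates of $U$ are independent, so $I(G;U)\le\sum_i I(G;U_i\mid U_{-i})$. The laws $P_u$ and $P_{u^i}$ share a mixture component of weight $1-t$, where $t=\mathrm{TV}(P_u,P_{u^i})$. Given $U_{-i}$, the channel from $U_i$ to $G$ is therefore a post-processing of an erasure channel that transmits with probability $t$. It carries at most $t\log2$ nats. Now apply the triangle inequality through $Q_{u,i}=Q_{u^i,i}$, and use that $U^i$ is uniform. ∎

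### 2.2 The support vector machine

On a separable sample $s$ with both labels, the SVM returns the pair $(w_s,b_s)$ that minimizes $\|w\|$ subject to all scores being at least $1$. The largest margin attainable on $s$ is $1/\|w_s\|$. If all labels equal $y$, we set $(w_s,b_s)=(0,y)$. For samples from a distribution in $\mathcal P_\gamma$, we have $\|w_s\|^2\le B$.

We need the following form of the classical leave-one-out estimates [4, 8]. Appendix A gives a proof.

**Lemma 2.2.** *Let $s$ be a separable sample of size $n\ge2$ in the unit ball. Let $(w,b)$ be its SVM solution, and let $(w^{-i},b^{-i})$ be the solution after deleting example $i$. Then:*

(a) $\|w-w^{-i}\|^2\le\|w\|^2-\|w^{-i}\|^2$ *for each $i$;*

(b) $|b-b^{-i}|\le\|w-w^{-i}\|$ *for each $i$;*

(c) $\sum_i\|w-w^{-i}\|\le2\|w\|^2$.

## 3 Optimal CMI Bound for Approximate Margin Maximization

In this section, we determine how much a learner must reveal in order to come close to the margin. We use the convention $B/0=\infty$.

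**Theorem 3.1.** *Let $\gamma\in(0,1/3]$ and $\varepsilon\in[0,1/2]$, and suppose that $M=\min\{d,n,B/\varepsilon\}\ge32$.*

(a) *Let $\mathcal A_n$ be a possibly randomized learner that outputs halfspaces. Suppose that, for every $\mathcal D\in\mathcal P_\gamma$, its output almost surely has margin at least $(1-\varepsilon)\gamma$ on every training example. Then $\mathrm{CMI}_{\mathcal D}(\mathcal A_n)\ge M/1280$ for some $\mathcal D\in\mathcal P_\gamma$.*

(b) *There is a deterministic learner that attains at least $1-\varepsilon$ times the largest margin of its sample and has $\mathrm{CMI}_{\mathcal D}\le24M$ for every $\mathcal D\in\mathcal P_\gamma$.*

The SVM satisfies the hypothesis of (a) with $\varepsilon=0$. Together with Theorem 1.1, this gives the following.

**Corollary 3.2.** *If $\gamma\le1/3$ and $\min\{d,n\}\ge32$, then $\sup_{\mathcal D\in\mathcal P_\gamma}\mathrm{CMI}_{\mathcal D}(\mathrm{SVM})=\Theta(\min\{d,n\})$, with constants independent of $\gamma$.*

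**Remark 3.3.** Part (b) uses the greedy coreset method [9, 10], which is a stable compression scheme. Its proof is in Appendix B. The simplex in the proof of (a) is familiar from lower bounds on coreset size [11], which concern sparse solutions. Part (a) allows dense and randomized outputs. Such information lower bounds were known for stochastic convex optimization [12].

*Proof of Theorem 3.1(a).* Put $m=\lfloor M/32\rfloor\ge M/64$ and $t=\min\{1,B/(8m)\}$. Choose orthonormal vectors $e_0,e_1,\dots,e_{31m}$, and let
$$p_j=2\gamma\big(\sqrt{1-t}\,e_0+\sqrt{tm}\,e_j\big),\qquad j\in[31m].$$
Then $\|p_j\|^2\le4\gamma^2+1/2\le1$. For an $m$-element set $J\subseteq[31m]$, let $\mathcal D_J$ give mass $1/(4n)$ to each $(p_j,+1)$ with $j\in J$. The remaining mass goes to $(0,-1)$.

The mean $q$ of $\{p_j:j\in J\}$ satisfies $\|q\|=2\gamma$ and $\langle q,p_j\rangle=4\gamma^2$ for $j\in J$. So the halfspace with $w=q/\|q\|$ and $b=-\gamma$ shows that $\mathcal D_J\in\mathcal P_\gamma$.

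For a halfspace $h$, let $G(h)$ be the set of $j\in[31m]$ such that $h$ has margin at least $(1-\varepsilon)\gamma$ on both $(0,-1)$ and $(p_j,+1)$. We claim that
$$|G(h)|\le4m. \tag{3}$$
Suppose $N=|G(h)|\ge1$, and let $w$ be the unit normal of $h$. Adding the two margin inequalities gives $\langle w,p_j\rangle\ge2(1-\varepsilon)\gamma$ for each $j\in G(h)$. The mean of these $p_j$ therefore has norm at least $2(1-\varepsilon)\gamma$, that is,
$$1-t+tm/N\ge(1-\varepsilon)^2.$$
If $t=1$, this gives $N\le4m$. If $t<1$, then $t=B/(8m)\ge4\varepsilon$, so $tm/N\ge t-2\varepsilon\ge t/2$. This proves (3).

CMI does not depend on the loss, so we may apply (1) to a loss of our choice. Charge $h$ one unit on $(p_j,+1)$ when $j\notin G(h)$, and nothing otherwise. If the sample contains $(0,-1)$, the learner's empirical loss is zero. Since $m\le n/32$,
$$\hat R_{\mathcal D_J}(\mathcal A_n)\le\Big(\frac m{4n}\Big)^n\le\frac m{512\,n}.$$

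To bound the risk from below, draw $J$ uniformly. Let $A$ be the set of indices $j$ with $p_j$ in the sample. Then $\mathbb E|J\setminus A|=m(1-1/(4n))^n\ge3m/4$. Given the sample and the output $h$, the set $J\setminus A$ is a uniform subset of $[31m]\setminus A$ of size $m-|A|$. By (3), the expected fraction of it that lies in $G(h)$ is at most $4m/(30m)=2/15$. Hence
$$\mathbb E_J\,R_{\mathcal D_J}(\mathcal A_n)=\frac{\mathbb E|J\setminus G(h)|}{4n}\ge\frac1{4n}\cdot\frac{13}{15}\cdot\frac{3m}4=\frac{13m}{80n}.$$
By (1), some $J$ satisfies $\mathrm{CMI}_{\mathcal D_J}(\mathcal A_n)\ge\frac13\big(\frac{13}{80}-\frac1{256}\big)m\ge m/20\ge M/1280$. ∎

## 4 Evaluated CMI of the SVM

The information exposed in Section 3 lies in small violations of the margin. In this section, we show that very little of it reaches the classification errors.

**Theorem 4.1.** *Let $\gamma\in(0,1]$.*

(a) *For all $d$, all $n$ and all $\mathcal D\in\mathcal P_\gamma$,*
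$$\mathrm{eCMI}_{\mathcal D}(\mathrm{SVM})\le52\,B\sqrt{\log(512B)}.$$
*The same bound holds for $I(L;U)$ on every fixed supersample in the unit ball that is separable with margin $\gamma$.*

(b) *If $\min\{d,n,B\}\ge4$, every consistent learner has $\mathrm{eCMI}_{\mathcal D}\ge\min\{d,n,B\}/96$ for some $\mathcal D\in\mathcal P_\gamma$.*

Combined with Theorem 1.1, this places the worst-case eCMI of the SVM between constant multiples of $\min\{d,n,B\}$ and $\min\{d,n,B\sqrt{\log(eB)}\}$, whenever $\min\{d,n,B\}\ge4$.

### 4.1 Stability of the weights controls evaluated CMI

Part (a) is a case of a general statement about linear predictors. Fix a supersample and index its entries by $e\in\{0,1\}\times[n]$.

**Theorem 4.2.** *Let $\varphi_e$ be vectors of norm at most $1$ in a Hilbert space, and let $\Lambda\ge1$. Suppose each $u\in\{0,1\}^n$ determines a vector $\theta_u$ and a binary loss array $L(u)$ such that:*

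(i) *$\langle\theta_u,\varphi_e\rangle\ge1$ for every entry $e$ selected by $u$;*

(ii) *$L_e(u)=1$ only if $\langle\theta_u,\varphi_e\rangle\le0$;*

(iii) *there are vectors $\theta_u^{-i}$, not depending on $u_i$, with $\sum_i\|\theta_u-\theta_u^{-i}\|\le\Lambda$ for every $u$.*

*Then $I(L(U);U)\le13\Lambda\sqrt{\log(128\Lambda)}$.*

The error set itself can change under an arbitrarily small movement of $\theta$. We therefore enclose it in a small random set whose law changes slowly. For any $\theta$, call
$$V(\theta)=\{e:\langle\theta,\varphi_e\rangle\le7/8\}$$
its set of *near-errors*.

**Lemma 4.3.** *For each real $k\ge2$ there are distributions $P_\theta$ on sets of entries with the following properties. If $G\sim P_\theta$, then*
$$\{e:\langle\theta,\varphi_e\rangle\le0\}\subseteq G\subseteq V(\theta). \tag{4}$$
*Moreover, for all $\theta$ and $\theta'$,*
$$\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|\Big(5\sqrt{\log(8k)}+\frac{|V(\theta)|}k\Big). \tag{5}$$

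**Remark 4.4.** Gaussian perturbations have been used before in information-theoretic analyses [2, 13, 14]. There one bounds the information in a perturbed output, and pays separately for the change in its loss. Here we need the information in the original losses. Clipping the noise makes (4) hold surely. A random threshold then confines the cost of clipping to the near-errors, which is why $n$ does not appear in (5).

*Proof of Lemma 4.3.* Projecting if necessary, assume that $\theta$ and $\theta'$ lie in the finite-dimensional span of the $\varphi_e$. Let $g$ be a standard Gaussian vector in this span, and let $\tau$ be independent and uniform on $[1/4,1/2]$. Put $\sigma=(128\log(8k))^{-1/2}$. Write $[\xi]$ for the nearest point to $\xi$ in $[-1/4,1/4]$. Let $P_\theta$ be the law of
$$G_\theta(g,\tau)=\big\{e:\langle\theta,\varphi_e\rangle+[\sigma\langle g,\varphi_e\rangle]\le\tau\big\}.$$
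Property (4) is immediate.

Let $\Delta=\theta'-\theta$ and $r=\|\Delta\|$. If $r>1/8$, the right side of (5) exceeds $1$. So assume $r\le1/8$, and consider
$$G=G_\theta(g,\tau),\qquad G'=G_{\theta'}(g-\Delta/\sigma,\tau).$$
Shifting a standard Gaussian by a vector $v$ changes its law by at most $\|v\|/\sqrt{2\pi}$ in total variation. The law of $G'$ is therefore within $r/(\sigma\sqrt{2\pi})\le5r\sqrt{\log(8k)}$ of $P_{\theta'}$. It remains to bound $\mathbb P(G\ne G')$.

If $e\notin V(\theta)$, then $\langle\theta,\varphi_e\rangle$ and $\langle\theta',\varphi_e\rangle$ both exceed $3/4$. So $e$ belongs to neither set.

If $e\in V(\theta)$, put $\xi=\sigma\langle g,\varphi_e\rangle$ and $a=\langle\Delta,\varphi_e\rangle$. The two numbers that are compared with $\tau$ differ by
$$a+[\xi-a]-[\xi].$$
This has absolute value at most $|a|\le r$, because $x\mapsto x-[x]$ is $1$-Lipschitz. It is zero when $|\xi|\le1/8$. The Gaussian tail bound gives
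$$\mathbb P(|\xi|>1/8)\le2e^{-1/(128\sigma^2)}=1/(4k).$$
Since $\tau$ is independent of $g$ and has density $4$, the sets disagree on $e$ with probability at most $4r/(4k)=r/k$. Summing over $V(\theta)$ proves (5). ∎

*Proof of Theorem 4.2.* We first count the near-errors. By (i), an element of $V(\theta_u)$ is the unselected entry of some column $i$. That entry is selected by $u^i$, so (i) also gives $\|\theta_u-\theta_{u^i}\|\ge1/8$. By (iii) and the triangle inequality through $\theta_u^{-i}$,
$$\mathbb E|V(\theta_U)|\le8\,\mathbb E\sum_i\|\theta_U-\theta_{U^i}\|\le16\Lambda. \tag{6}$$

Apply Lemma 4.3 with $k=16\Lambda$, and draw $G\sim P_{\theta_U}$. Use Lemma 2.1 with $Q_{u,i}=P_{\theta_u^{-i}}$, followed by (5), (iii) and (6):
$$I(G;U)\le2\Lambda\log2\cdot\mathbb E\Big[5\sqrt{\log(128\Lambda)}+\frac{|V(\theta_U)|}{16\Lambda}\Big]\le\Lambda\log2\,\big(10\sqrt{\log(128\Lambda)}+2\big).$$
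By (ii) and (4), all errors lie in $G$. Given $G$, the array $L$ thus takes at most $2^{|G|}$ values, and
$$H(L\mid G)\le\mathbb E|G|\log2\le16\Lambda\log2.$$
Finally, $I(L;U)\le I(G;U)+H(L\mid G)$. The sum of our two bounds is at most $13\Lambda\sqrt{\log(128\Lambda)}$ because $\Lambda\ge1$. ∎

### 4.2 Application to the SVM

*Proof of Theorem 4.1.* For (a), the case $n=1$ is trivial, so let $n\ge2$. Fix a supersample $z$ in the unit ball with margin $\gamma$. For an entry $e=(x,y)$, set $\varphi_e=y\,(x,1)/\sqrt2$. Let $\theta_u=\sqrt2\,(w,b)$, where $(w,b)$ is the SVM solution on $z_u$. Define $\theta_u^{-i}$ in the same way after deleting column $i$.

Then $\langle\theta_u,\varphi_e\rangle$ is the score, so (i) and (ii) hold. Parts (b) and (c) of Lemma 2.2 give
$$\sum_i\|\theta_u-\theta_u^{-i}\|\le2\sum_i\|w-w^{-i}\|\le4B.$$
Apply Theorem 4.2 with $\Lambda=4B$, and average over the supersample.

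Part (b) follows from the standard lower bound on the risk [15]. Let $m=\lfloor\min\{d,n,B\}/4\rfloor$. Give each of $m$ orthonormal vectors $e_j$ mass $1/(2n)$ and an independent uniform label $y_j$. Put the remaining mass on $(0,-1)$.

The pair $w=\sum_j(1+y_j)e_j$, $b=-1$ has all scores equal to $1$, and $\|w\|^2\le4m\le B$. So the distribution lies in $\mathcal P_\gamma$. Each $e_j$ is unseen with probability at least $1/2$, and is then misclassified with probability $1/2$. Some labeling therefore forces risk at least $m/(8n)$. By (2), the eCMI is at least $m/12\ge\min\{d,n,B\}/96$. ∎

## 5 Evaluated CMI and Risk Can Have Different Rates

The two sides of (2) differ by a factor of order $\log(1/R)$. Haghifam et al. [1, §6] ask whether the lower side always gives the true rate. We show that the upper side can be attained on a fixed distribution, and by the SVM.

**Theorem 5.1.** *There is a countably supported distribution $\mathcal D$ on $\ell_2\times\{\pm1\}$, separable with positive margin and with unbounded support, such that as $n\to\infty$,*
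$$R_{\mathcal D}(\mathrm{SVM})=\Theta(1/n)\qquad\text{and}\qquad\mathrm{eCMI}_{\mathcal D}(\mathrm{SVM})=\Theta(\log n).$$

**Remark 5.2.** By Theorem 4.1 and rescaling, no distribution with both bounded support and positive margin can make the eCMI of the SVM diverge.

*Proof sketch.* The support is divided into blocks. Block $m$ contains $m$ *bit* points and $2^m$ *test* points, all with the same mass, of order $4^{-m}$. The SVM records in its weights which bit points it has seen, as a string $a\in\{0,1\}^m$. It misclassifies test point $a$ if that point is unseen, and it classifies the rest of the block correctly.

When $n\approx4^m$, this single error contributes order $1/n$ to the risk. With constant probability it also occurs in the ghost sample. Its location then reveals $a$, which carries $\Omega(m)=\Omega(\log n)$ nats about $U$. Appendix C gives the full proof.

## 6 Gaps and Open Problems

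Theorem 4.1 leaves a factor $\sqrt{\log B}$ between the upper and lower bounds. It arises in Lemma 4.3, where the noise must be small on all the near-errors at once. We do not know whether the SVM has eCMI $O(B)$. Even a proof of $O(\Lambda)$ under the hypotheses of Theorem 4.2, or a counterexample, would be informative.

The example in Theorem 5.1 has infinite dimension and an infinite ratio of radius to margin. It leaves open whether $\mathrm{eCMI}/n$ and the risk of the SVM have the same order on each fixed separable distribution in $\mathbb R^d$.

## References

[1] M. Haghifam, G. K. Dziugaite, S. Moran, D. M. Roy. Towards a unified information-theoretic framework for generalization. *NeurIPS*, 2021.

[2] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[3] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

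[4] V. Vapnik, O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.

[5] S. Hanneke, A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[6] S. Hanneke, J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

[7] M. Haghifam, S. Moran, D. M. Roy, G. K. Dziugaite. Understanding generalization via leave-one-out conditional mutual information. *ISIT*, 2022.

[8] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 2003.

[9] M. Bădoiu, K. L. Clarkson. Smaller core-sets for balls. *SODA*, 2003.

[10] S. Har-Peled, D. Roth, D. Zimak. Maximum margin coresets for active and noise tolerant learning. *IJCAI*, 2007.

[11] B. Gärtner, M. Jaggi. Coresets for polytope distance. *SoCG*, 2009.

[12] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. *ICML*, 2024.

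[13] H. Harutyunyan, M. Raginsky, G. Ver Steeg, A. Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. *NeurIPS*, 2021.

[14] G. Neu, G. K. Dziugaite, M. Haghifam, D. M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. *COLT*, 2021.

[15] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

## A Proof of Lemma 2.2

If $s$ has only one label, deletion changes nothing. Otherwise, the Karush–Kuhn–Tucker (KKT) conditions give multipliers $\alpha_j\ge0$, supported on examples of score $1$, with
$$w=\sum_j\alpha_jy_jx_j,\qquad\sum_j\alpha_jy_j=0.$$
It follows that $\sum_j\alpha_j=\|w\|^2>0$. In particular, each label has an example of score $1$. Fix $i$, assume by symmetry that $y_i=+1$, and write $(w',b')=(w^{-i},b^{-i})$.

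Consider the weight vectors that, with some offset, satisfy the constraints remaining after the deletion. They form a convex set. This set contains $w$, and $w'$ is its element of least norm. Hence $\langle w',w-w'\rangle\ge0$, which gives (a).

In both solutions some negative example has score $1$. This includes the case where only negative examples remain. Thus
$$b=-1-\max_{j:y_j=-1}\langle w,x_j\rangle,\qquad b'=-1-\max_{j:y_j=-1}\langle w',x_j\rangle,$$
which gives (b). Consequently, every score on the unit ball changes by at most $2\|w-w'\|$.

For (c), the identities above give
$$\|w-w'\|^2\le\langle w,w-w'\rangle=\sum_j\alpha_j\big(1-y_j(\langle w',x_j\rangle+b')\big).$$
The terms with $j\ne i$ are nonpositive. The term $j=i$ is at most $2\alpha_i\|w-w'\|$, since example $i$ has score at least $1$ under $(w,b)$. So $\|w-w'\|\le2\alpha_i$, and summing over $i$ proves (c). ∎

## B Proof of Theorem 3.1(b)

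If $M=\min\{d,n\}$, use the SVM, together with Theorem 1.1 or the bound $n\log2$. So suppose $M=B/\varepsilon$.

On a sample with one label, return the constant classifier. On any other sample $s$, let $C_0$ consist of the first positive and the first negative example. At step $t$, run the SVM on $C_t$, and let $1-v_t$ be its smallest score on $s$. If $v_t\le\varepsilon$, return this halfspace. Otherwise, form $C_{t+1}$ by adding the first example with that score.

Since $\|w_{C_t}\|\le\|w_s\|$, the returned halfspace has margin at least $(1-\varepsilon)/\|w_s\|$ on $s$, as required.

We next bound the number of steps. Let $\delta_t=\|w_s\|^2-\|w_{C_t}\|^2\ge0$. The score of the added example rises by at least $v_t$. By Lemma 2.2(b), the weight vector moves by at least $v_t/2$. By Lemma 2.2(a),
$$\delta_{t+1}\le\delta_t-v_t^2/4. \tag{7}$$
If $v_t<1$, dividing the current solution by $1-v_t$ makes it feasible for $s$. So $\|w_{C_t}\|^2\ge(1-2v_t)\|w_s\|^2$, an inequality that is trivial when $v_t\ge1$. Hence $\delta_t\le2Bv_t$.

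Substituting this into (7) gives $1/\delta_{t+1}\ge1/\delta_t+1/(16B^2)$ as long as $\delta_{t+1}>0$. Therefore $\delta_t\le16B^2/t$. After $\lceil8B/\varepsilon\rceil$ steps, $\delta_t\le2B\varepsilon$. Each later step reduces $\delta_t$ by more than $\varepsilon^2/4$, so at most $8B/\varepsilon$ further steps occur. The final set has at most $16B/\varepsilon+3\le17M$ examples.

Deleting an example outside the final set leaves the whole run unchanged. Fix the supersample, and apply Lemma 2.1 with $P_u$ the point mass at the output and $Q_{u,i}$ the point mass at the output after deleting column $i$. This gives $\mathrm{CMI}\le2\log2\cdot17M\le24M$. ∎

## C Proof of Theorem 5.1

### C.1 One block

For $m\ge1$, let $E_m=\mathbb R^m\times\mathbb R$, with points $\omega=(v,s)$. Block $m$ consists of the following affine functions on $E_m$:
$$\begin{aligned}
\text{bits:}&\quad f_i(\omega)=(1+v_i)/2, && i\in[m],\\
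\text{tests:}&\quad f_c(\omega)=-1+3D_c(v)+6\sqrt m\,s, && c\in\{0,1\}^m.
\end{aligned}$$
Here $D_c(v)=\sum_i\big(c_i+(1-2c_i)v_i\big)$. For binary $v$, this is the Hamming distance between $v$ and $c$.

For a subset $T$ of the block, let $a\in\{0,1\}^m$ indicate which bits belong to $T$. Let $\omega_T$ be the point of least norm at which every $f\in T$ is at least $1$.

**Lemma C.1.** *The point $\omega_T$ exists. Every function in the block other than the test $f_a$ is positive at $\omega_T$. Moreover, $f_a(\omega_T)=-1$ if $f_a\notin T$, and $f_a(\omega_T)\ge1$ if $f_a\in T$.*

*Proof.* The least-norm solution of the bit constraints in $T$ is $\omega^0=(a,0)$. At this point all bits are at least $1/2$, the test $f_a$ equals $-1$, and all other tests are at least $2$. This settles the case $f_a\notin T$.

Suppose $f_a\in T$. The point $\omega^1=(a,1/(3\sqrt m))$ is feasible, so $\omega_T=(v,s)$ exists. Since $\omega^0$ has least norm in a convex set containing $\omega_T$,
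$$\|\omega_T-\omega^0\|^2\le\|\omega_T\|^2-\|\omega^0\|^2\le\|\omega^1\|^2-\|\omega^0\|^2=\frac1{9m}.$$
Thus $\|v-a\|_1\le1/3$. Also $s\ge0$, since replacing a negative $s$ by $0$ preserves feasibility and lowers the norm. Hence every bit is at least $1/3$, and every test with $c\ne a$ is at least $-1+3(1-1/3)=1$. ∎

### C.2 The distribution

Let $E=\mathbb Re_0\oplus\bigoplus_{m\ge1}E_m\cong\ell_2$. Write each function in block $m$ as $f(\omega)=\beta_f+\langle u_f,\omega\rangle$. For each subset $T$ of the block, fix KKT multipliers $\lambda_{T,f}\ge0$. They are supported on the constraints that are tight at $\omega_T$, and satisfy $\omega_T=\sum_{f\in T}\lambda_{T,f}u_f$.

A block has finitely many subsets, so we can choose $K_m\ge2^m$ such that
$$K_m^{-2}\sum_{f\in T}\lambda_{T,f}(1+|\beta_f|)\le2^{-m}\qquad\text{for every }T. \tag{8}$$
Represent $f$ by the example $(x_f,+1)$, where $x_f=\beta_fe_0+K_mu_f$, and give it mass $q_m=4^{-m-1}$. The blocks have total mass at most $1/2$. Divide the rest equally between the two *anchors* $(e_0,+1)$ and $(-e_0,-1)$. This defines $\mathcal D$.

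The vector $e_0+\sum_mK_m^{-1}\omega_{F_m}$, where $F_m$ is all of block $m$, has finite norm because $\|\omega_{F_m}\|^2\le m+1$. With offset $0$, it has score at least $1$ on the support. So $\mathcal D$ is separable with positive margin.

**Lemma C.2.** *Suppose a sample contains both anchors and meets block $m$ in $T_m$. Then its SVM solution is $w=e_0+\sum_mK_m^{-1}\omega_{T_m}$, $b=0$.*

*Proof.* Under this pair, the anchors have score $1$, and $x_f$ has score $f(\omega_{T_m})$ for $f$ in block $m$. So the pair is feasible.

Give each sampled point $x_f$ the multiplier $\alpha_f=\lambda_{T_m,f}/K_m^2$. Give the positive and negative anchors the multipliers
$$\alpha_\pm=\frac12\Big(1-\sum_f\alpha_f\beta_f\mp\sum_f\alpha_f\Big).$$
These are nonnegative by (8). The multipliers are supported on examples of score $1$, and satisfy $\sum\alpha yx=w$ and $\sum\alpha y=0$. The KKT conditions therefore hold. ∎

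Write $a_m$ for the string that records which bits of block $m$ occur in the sample. By Lemmas C.1 and C.2, when both anchors are present, the only possible error in block $m$ is the test $a_m$. It is an error exactly when it is absent from the sample.

### C.3 The risk

An anchor is missing with probability at most $2(3/4)^n$. Permuting the tests of a block preserves $\mathcal D$ and does not change $a_m$. So the test $a_m$ is absent with probability exactly $(1-q_m)^n$. Therefore
$$R_{\mathcal D}(\mathrm{SVM})\le2(3/4)^n+\sum_mq_me^{-nq_m}=O(1/n).$$
For the last step, bound the summand by $q_m$ when $q_m\le1/n$ and by $2/(n^2q_m)$ otherwise. Both resulting series are geometric. By (2), $\mathrm{eCMI}_{\mathcal D}(\mathrm{SVM})=O(\log n)$.

For large $n$, fix the block $m$ with $1/4<nq_m\le1$, and write $q=q_m$ and $a=a_m$. Then $m=\Theta(\log n)$ and $1/4\le(1-q)^n\le e^{-1/4}$. The error in this block gives
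$$R_{\mathcal D}(\mathrm{SVM})\ge q\big(1/4-2(3/4)^n\big)=\Omega(1/n).$$

### C.4 The lower bound on evaluated CMI

Let $\mathcal E$ be the event that the training sample contains both anchors and omits the test $a$, while the ghost sample contains that test. The ghost sample is independent of the training sample. So, for large $n$,
$$\mathbb P(\mathcal E)\ge(1-q)^n\big(1-(1-q)^n\big)-2(3/4)^n\ge1/6.$$

Let $N$ be the number of bits of block $m$ that occur exactly once in $Z$. Using $1-q\ge4^{-q}$,
$$\mathbb EN=2mnq(1-q)^{2n-1}\ge2m\,nq\,16^{-nq}\ge m/8.$$
Resampling one entry of $Z$ changes $N$ by at most $2$, and changes it with probability at most $2mq$. The Efron–Stein inequality gives $\operatorname{Var}N\le8mnq\le8m$.

Call $Z$ *good* if $N\ge m/16$ and each anchor occurs in at least $n/8$ columns. By Chebyshev's inequality, $Z$ is good with probability $1-o(1)$.

Fix $(Z,U)$ such that $Z$ is good and $\mathcal E$ holds. Let $U'$ be an independent uniform selector with loss array $L'$. If $L'=L$, then the SVM trained on $Z_{U'}$ also misclassifies the test $a$. This leaves two possibilities.

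* The sample $Z_{U'}$ misses an anchor. This has probability at most $2\cdot2^{-n/8}$.
* Its bit string in block $m$ equals $a$. Then $U'$ agrees with $U$ in every column holding a bit of block $m$ that occurs only once in $Z$. There are at least $m/32$ such columns, so this has probability at most $2^{-m/32}$.

Hence $\mathbb P(L'=L\mid Z,U)\le3\cdot2^{-m/32}$ on an event of probability at least $1/6-o(1)$. Since the SVM is deterministic,
$$\mathrm{eCMI}_{\mathcal D}(\mathrm{SVM})=H(L\mid Z)=\mathbb E\big[-\log\mathbb P(L'=L\mid Z,U)\big]\ge\Big(\frac16-o(1)\Big)\Big(\frac{m\log2}{32}-\log3\Big).$$
The right side is $\Omega(\log n)$, which completes the proof. ∎
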